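\documentclass{article}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[body={16cm,24cm},top=2cm]{geometry}
\usepackage[linewidth=1pt]{mdframed}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Near-global inhomogeneity removal: a quasi-polynomial approximation scheme for planar non-Lipschitz image decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}
Two-stage methods segment an inhomogeneous image by first splitting it into a piecewise constant part and a smooth part. Guo, Xue and Wu compute this splitting from a model with a non-Lipschitz gradient penalty and a Hessian penalty, by an algorithm that converges to a critical point. We show that the global minimum of their model can be approximated for every two-dimensional image. A deterministic algorithm returns a decomposition whose energy exceeds that of any competitor by at most $\varepsilon$ times the competitor's gradient penalty, plus $\eta$ per pixel. For the potential $t^p$ and fixed $\varepsilon$, its cost in real arithmetic is linear in the number of pixels and quasi-polynomial in $1/\eta$, the intensity range, the model parameters and their reciprocals. This gives a quasi-polynomial time $(1+\varepsilon)$-approximation for integer-valued images when the intensities, the parameters and their reciprocals are polynomially bounded. The main tool is a branching mollifier: a single linear operator that makes an image nearly low-dimensional along a random cut, at small cost in the fidelity, the non-Lipschitz penalty and the Hessian penalty at once. We also prove that support shrinking from its standard initial point can miss the minimum by a polynomial factor, and that inverse polynomial relative accuracy is NP-hard for rational $p\in(0,1)$. The scheme is a complexity result and is not meant for practical use.

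\section{Introduction}
Thresholding segments a piecewise constant image well, but a slowly varying bias can make the intensities of different phases overlap. A two-stage method therefore computes a corrected image first and thresholds it afterwards. For the first stage, Guo, Xue and Wu \cite{GXW} proposed the model
\begin{equation}\label{model}
\min_{u,v}\ F(u,v):=\frac12\|f-u-v\|^2+\alpha\sum_{i\in J}\phi(\|D_iu\|)+\frac\beta2\|Hv\|^2+\frac\gamma2\|v\|^2 .
\end{equation}
Here $f$ is the observed image, $u$ is the corrected image, $v$ is the inhomogeneity, and $D$ and $H$ are the discrete gradient and Hessian. The typical potential is $\phi(t)=t^p$ with $0<p<1$.

Their support shrinking algorithm, ISSAPL-ID, converges to a critical point of $F$. This does not tell us how well \eqref{model} has been solved. Since $\phi'(0+)=+\infty$, the best decomposition with constant $u$ is a critical point for every image, and it separates no phases at all. The question remains whether any algorithm much faster than exhaustive search can come close to the global minimum.

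We answer this question in two dimensions. We assume nothing about the noise, the shapes of the phases or their number, and we impose no relation between the parameters.

\subsection{Related work}
Smoothing followed by thresholding was introduced in \cite{CCZ}. Decomposition models with an $L_0$ gradient penalty were used for inhomogeneous images in \cite{Duan,Chang}. For non-Lipschitz gradient penalties, the analyses of support shrinking \cite{ZJW,GXW,WLZ} and of recent difference-of-convex methods \cite{MRV} establish stationarity. Vinas and Amini \cite{VA} prove identifiability for global minimizers of a related step plus smooth model, and analyze one step of an alternating algorithm for it.

Global guarantees are known for labeling problems with one unknown per pixel and a metric pairwise penalty. Expansion moves give a factor of two for the Potts model \cite{BVZ}, a guarantee that Fan and Guan \cite{FG} turned into risk bounds for $L_0$ denoising. Linear programming gives a polylogarithmic factor for general metrics \cite{KT}. Model \eqref{model} is not of this type, since eliminating $v$ produces long-range quadratic interactions of both signs. Planarity alone does not help either. Nonnegative maximization problems on planar graphs have approximation schemes \cite{FLM}, but general planar energy minimization has no constant-factor polynomial time approximation unless $\mathrm{P}=\mathrm{NP}$ \cite{FLM,LSH}. Minimizing $\ell_2$--$\ell_p$ objectives with a general matrix is strongly NP-hard \cite{CGWY}. We know of no published approximation guarantee for \eqref{model}.

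There is an elementary approach by the shifting technique \cite{Baker}: cut the image into tiles and search each tile exhaustively. The tile size then grows with $\beta/\gamma$ and with the required accuracy, and the search is exponential in that size. The experiments of \cite{GXW} use $\gamma=10^{-8}$ and $\beta$ up to $8000$, so one tile would contain the whole image. Our task is to remove this exponential dependence.

We borrow several ideas. Recursive cutting with a small set of boundary states comes from the geometric schemes of Arora \cite{Arora} and Mitchell \cite{Mitchell}. Local search over large neighborhoods follows \cite{BVZ}. Mollifiers of variable radius are classical \cite{Burenkov}, and dyadic branching toward an interface appears in the study of microstructure \cite{KM} and branched transport \cite{Xia}. What we add is a linear branching operator, driven by a martingale, that controls a concave first order penalty and a quadratic second order penalty together.

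\subsection{Our contribution and paper organization}
Let $N$ be the number of pixels. For $\phi(t)=t^p$ with fixed $p\in(0,1)$, our results are as follows.
\begin{enumerate}[1.]
\item For $\alpha,\gamma>0$, $\beta\ge0$ and $\varepsilon,\eta\in(0,1]$, a deterministic algorithm finds $(\hat u,\hat v)$ with
\begin{equation}\label{goal}
F(\hat u,\hat v)\le F(u,v)+\varepsilon\,\alpha\sum_{i\in J}\phi(\|D_iu\|)+\eta N\qquad\text{for all }(u,v).
\end{equation}
It uses $N\exp(O(\Lambda_0^7/\varepsilon))$ real operations, where
\[
\Lambda_0=\log\big(2+\alpha+\beta+\gamma+\gamma^{-1}+\|f\|_\infty+\eta^{-1}\big).
\]
Theorems \ref{thm:global} and \ref{thm:time} treat general concave potentials, and Corollary \ref{cor:l0} treats the $L_0$ penalty.
\item For integer-valued images with polynomially bounded intensities and parameters, this gives a quasi-polynomial time $(1+\varepsilon)$-approximation of $\min F$ (Corollary \ref{cor:qptas}).
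\item ISSAPL-ID, started from $f$, can miss the minimum by a power of $N$ (Proposition \ref{prop:trap}). For rational $p$, approximation within a factor $1+N^{-k}$ is NP-hard for some $k=k(p)$ (Theorem \ref{thm:hard}).
\end{enumerate}

Section \ref{sec:overview} fixes the assumptions and explains the method. Section \ref{sec:alg} gives the algorithm and proves \eqref{goal}. Section \ref{sec:impl} bounds its cost. Section \ref{sec:comp} proves the two negative results, and Section \ref{sec:concl} concludes.

\subsection*{Notations}
The pixel set is $J=\mathbb Z_n^2$, with $n\ge3$ and $N=n^2$. Images are identified with periodic functions on $\mathbb Z^2$. For $i=(x,y)$,
\[
D_iz=\big(z(x+1,y)-z(x,y),\ z(x,y+1)-z(x,y)\big),\qquad
H_iz=(\partial_{xx}z,\partial_{xy}z,\partial_{xy}z,\partial_{yy}z)(i),
\]
where $\partial_{xx},\partial_{yy}$ are central second differences and $\partial_{xy}$ is the forward mixed difference. These are the operators of \cite{GXW}. The norm $\|\cdot\|$ is Euclidean, and distances between pixels are measured in the maximum norm. The \emph{stencil} of $i$ is the $3\times3$ block centered at $i$. The terms of $F$ at pixel $i$ depend only on the values in this stencil. We put
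\[
\cN_0(z)=\sum_i z_i^2,\qquad \cN_1(z)=\sum_i\phi(\|D_iz\|),\qquad \cN_2(z)=\sum_i\|H_iz\|^2 ,
\]
and write $\cN(z;U)$ when one of these sums is restricted to $i\in U$.

Outside Section \ref{sec:comp}, the letter $C$ denotes absolute constants. An \emph{operation} is a real arithmetic operation, a square root, a comparison or an evaluation of $\phi$.

\section{An overview of our method}\label{sec:overview}
\subsection{The model and its parameters}
\begin{assumption}\label{ass}
The parameters satisfy $\alpha,\gamma>0$ and $\beta\ge0$. The potential $\phi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and concave, with $\phi(0)=0$.
\end{assumption}
This assumption is in force throughout and covers all potentials allowed in \cite{GXW}. It implies
\begin{equation}\label{subadd}
\phi(s+t)\le\phi(s)+\phi(t),\qquad \phi(\lambda t)\le\lambda\phi(t)\quad(\lambda\ge1).
\end{equation}
For a pair $w=(u,v)$ and $a\ge1$, define
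\[
R(w)=\alpha\cN_1(u),\qquad F^a=F+(a-1)R,
\]
\[
E(w)=\tfrac12\cN_0(u+v)+\alpha\cN_1(u)+\tfrac\beta2\cN_2(v)+\tfrac\gamma2\cN_0(v).
\]
Thus $E$ is the objective with $f=0$, and \eqref{goal} says that $F(\hat w)\le\min F^{1+\varepsilon}+\eta N$. Each $F^a$ is continuous and coercive, so it has a minimizer on every linear space of pairs. Let
\[
\omega(t)=(1+\beta+\gamma)t^2+\alpha\phi(t),\qquad |w_i|=\max\{|u_i|,|v_i|\}.
\]
By \eqref{subadd},
\begin{equation}\label{crude}
E(w+w')\le2E(w)+2E(w'),\qquad E(w)\le C\sum_i\omega(|w_i|),\qquad \omega(t)\le\omega(1)(1+t^2).
\end{equation}

Fix a sufficiently large absolute constant $C_0\ge20$. Given $\varepsilon,\eta\in(0,1]$, choose a precision $h\in(0,1]$ with $\omega(h)\le\eta/C_0$, and set
\begin{equation}\label{params}
\begin{gathered}
\ell=\big\lceil C_0\eta^{-1}\omega(1)(1+\gamma^{-1})(1+\|f\|_\infty^2)\big\rceil,\qquad L_0=4\ell,\qquad
M=1+8L_0\|f\|_\infty(1+\gamma^{-1/2}),\\
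\theta=\varepsilon/56,\qquad r=\lceil C_0\theta^{-1}\log^3L_0\rceil,\qquad
\kappa=\min\{k\in\mathbb Z,\ k\ge1:\ 6k2^{-k}M\le h\}.
\end{gathered}
\end{equation}
With
\[
\Lambda=\log\big(\omega(1)+\gamma^{-1}+\|f\|_\infty+\eta^{-1}+h^{-1}\big),
\]
the numbers $\log L_0$, $\log M$ and $\kappa$ are at most $C\Lambda$, and $r\le C\Lambda^3/\varepsilon$. For $\phi(t)=t^p$ we can choose $h$ so that $\Lambda\le C\Lambda_0/p$.

\subsection{The main idea}
A divide and conquer algorithm has to guess the solution along each cut. It is fast if the values there can be described by few numbers. We therefore want to simplify a pair $(u,v)$ near a cut at little cost in energy.

The obstacle is that the fidelity sees only $u+v$. Two good decompositions can differ by a large smooth function in $v$ and a staircase in $u$ that nearly cancels it. To keep this cancellation, we apply the same linear operator to both components. The usual operators fail. A sharp cutoff is expensive for the Hessian penalty, and mollification at width $\mu$ multiplies the $t^p$ cost of an edge by about $\mu^{1-p}$.

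Our operator splits an edge into $2,4,8,\dots$ weaker edges as it approaches the cut. There are about $\mu/d$ copies at distance $d$, so their total length is only of order $\mu\log\mu$. On the cut itself the image is fully mollified. The positions of the copies form a martingale. Because of this, affine functions are reproduced and the Hessian stays under control.

We apply the operator to the difference between a minimizer and the current iterate. This shows that an iterate which no simple move can improve is already nearly optimal. The operator is used only in the analysis.

\section{The algorithm and its analysis}\label{sec:alg}
\subsection{Algorithm}
\paragraph{Boxes and tiles.}
A \emph{side} is either $\mathbb Z_n$ or a nonempty set of at most $n-2$ consecutive residues. A \emph{box} is a product of two sides.

If $n\le L_0$, we use one \emph{tiling}, whose only \emph{tile} is $J$. Otherwise we split $\mathbb Z_n$ into arcs of lengths between $\ell$ and $2\ell$, and let $Y$ consist of the first two points of each arc. For $s=0,\dots,\ell-1$ let
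\[
\Gamma_s=\{(x,y):x\in Y+s\ \text{ or }\ y\in Y+s\}.
\]
The tiles of the $s$th tiling are the connected components of $J\setminus\Gamma_s$. In both cases each tile is a box with sides of length at most $L_0$, and no stencil meets two tiles of one tiling.

\paragraph{Cuts.}
After a translation, and an exchange of coordinates if needed, a box has the form
\[
B=\{1,\dots,L_1\}\times\{1,\dots,L_2\},\qquad L_1\le L_2 .
\]
If $L_2<20$, its only \emph{cut} is $S=B$. Otherwise its cuts are the double rows
\[
S=\{1,\dots,L_1\}\times\{y_0,y_0+1\},\qquad L_2/4\le y_0\le3L_2/4-1,
\]
of which there are at least $L_2/4$. The set $B\setminus S$ then consists of two boxes, or of one box if $L_2=n$. We call these the \emph{children} of $B$. No stencil meets two children.

A \emph{dissection} of a tile is obtained by choosing a cut of the tile, then a cut of each child, and so on. Its cuts partition the tile. Along any branch, all but at most two steps reduce the area by a factor of at least $4/3$. Hence a dissection has at most $j_0\le C\log L_0$ levels.

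\paragraph{Values on a cut.}
To each cut $S$ of $B$ we attach a subspace $W_S\subseteq\mathbb R^S$. If $L_2<r$, let $W_S=\mathbb R^S$. If $L_2\ge r$, put
\begin{equation}\label{radius}
m(x)=\frac{(x-1)(L_1-x)}{rL_1},\qquad 1\le x\le L_1 .
\end{equation}
Divide $\{2,\dots,L_1-1\}$ from left to right into blocks, where a block starting at $x_0$ consists of the integers in $[x_0,x_0+m(x_0)/20]$. Since $m(x)\ge\min\{x-1,L_1-x\}/(4r)$, there are at most $Cr\log L_0$ blocks. Let $W_S$ consist of the functions that, on each block of each of the two rows, have the form
\[
m(x)^{-2\kappa-1}P(x),\qquad P\text{ a polynomial of degree at most }4\kappa .
\]
The values at $x=1$ and $x=L_1$ are unrestricted. In all cases $\dim W_S\le C\kappa r\log L_0$.

Fix an orthonormal basis of $W_S$. Let $Z_S$ be the set of points of $W_S$ whose coordinates are multiples of $h/(2L_0)$ and have modulus at most $2L_0M$. Then
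\begin{equation}\label{netsize}
\log\#Z_S\le\dim W_S\cdot\log(9L_0^2M/h)\le C\Lambda^6/\varepsilon .
\end{equation}

\begin{definition}
A \emph{move} on a tile $B_0$ is a pair $e$ supported in $B_0$ for which there is a dissection of $B_0$ such that, on each of its cuts $S$, both components of $e$ belong to $Z_S$.
\end{definition}

\begin{mdframed}
\textbf{DMS-ID: dissection move search for the image decomposition model \eqref{model}.}
\begin{enumerate}
\item Input $f,\alpha,\beta,\gamma,\varepsilon,\eta,h$, and compute the numbers in \eqref{params}.
\item For each tile $B_0$ of each tiling, start from $w=0$ and repeat:
\begin{enumerate}[(a)]
\item find a move $e$ on $B_0$ that minimizes $F^{1+\varepsilon/2}(w+e)$;
\item if $F^{1+\varepsilon/2}(w+e)\le F^{1+\varepsilon/2}(w)-\eta\,\#B_0/8$, replace $w$ by $w+e$; otherwise set $\hat w_{B_0}=w$ and stop.
\end{enumerate}
\item For each tiling, add up the pairs $\hat w_{B_0}$ of its tiles. Output the sum $\hat w$ with the least value of $F$.
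\end{enumerate}
\end{mdframed}

\subsection{The branching mollifier}
Let $B$ be a box with $r\le L_2\le L_0$, and let $S$ be one of its cuts. Put $\mu=L_2/r\ge1$, and let $d(y)$ be the distance in $\mathbb Z_n$ from $y$ to $\{y_0,y_0+1\}$. Extend the function $m$ of \eqref{radius} by zero to $\mathbb Z_n$, and then periodically to $\mathbb Z$. For all integers $x$,
\begin{equation}\label{mprop}
0\le m(x)\le\mu,\qquad |m(x+1)-m(x)|\le\frac1r,\qquad |\partial_{xx}m(x)|\le\frac C{1+m(x)} .
\end{equation}
For the last bound, note that $|\partial_{xx}m|=2/(rL_1)$ and $m\le L_1/r$ when $1<x<L_1$, while $m(x)=0$ at all other residues. Also $x\pm m(x)\in[1,L_1]$ for $1\le x\le L_1$.

Let $\xi$ be a random variable with density $c_\kappa(1-t^2)^\kappa$ on $[-1,1]$. Since $1-t^2\ge1-|t|$ there, $c_\kappa\le\kappa$. Let $\cF_j$ be generated by the partition of $[-1,1]$ into $2^j$ equal intervals, and let $\xi_j=\Ex_\xi[\xi\mid\cF_j]$. In particular $\xi_0=0$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
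\[
\tau(s)=\sum_{j\ge0}\chi(2^js)(\xi_{j+1}-\xi_j),\qquad s\ge0 .
\]
Then $\tau(0)=\xi$, and $\tau(s)=0$ for $s\ge1$. On $[2^{-j-1},2^{-j}]$ we have $\tau(s)=\xi_j+\chi(2^js)(\xi_{j+1}-\xi_j)$. The variables $\xi_j,\xi_{j+1},\dots$ and $\xi$ lie in a common interval of length $2^{1-j}$. These facts give the following properties, with constants independent of $\kappa$.
\begin{enumerate}[(P1)]
\item $|\tau|\le1$, $\tau$ is $C$-Lipschitz on $[0,\infty)$, and $|\tau''(s)|\le C/s$ for $s>0$.
\item If $j=0$ or $s\le2^{-j}$, then $\Ex_\xi[\tau(s)\mid\cF_j]=\xi_j$ and $|\tau(s)-\xi_j|\le2^{1-j}$.
\item For $s>0$, the variable $\tau(s)$ takes at most $\max\{1,2/s\}$ values.
\end{enumerate}
For an image $z$, let $\tilde z(\cdot,y)$ be the piecewise linear interpolant of its row $y$. The \emph{branching mollifier} is the deterministic linear operator
\begin{equation}\label{Tdef}
T_Sz(x,y)=\Ex_\xi\,\tilde z\big(x+X(x,y),y\big),\qquad X(x,y)=m(x)\,\tau\big(d(y)/\mu\big).
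\end{equation}
It is an average, so $\|T_Sz\|_\infty\le\|z\|_\infty$. Since $\mu\le L_2/20$, the rows with $d(y)\le\mu+1$ are rows of $B$, and $T_Sz-z$ is supported in $B$. For boxes with $L_2<r$, we let $T_S$ be the identity.

\begin{lemma}(Simultaneous energy bound)\label{lem:energy}
Let $B$ be a box with $L_2\le L_0$, and let $S$ be a uniformly random cut of $B$. For every image $z$ and each $\cN\in\{\cN_0,\cN_1,\cN_2\}$,
\[
\Ex\,\cN(T_Sz-z)\le\frac{C\log L_0}{r}\,\cN(z;B^+),
\]
where $B^+$ is the set of pixels within an absolute constant distance of $B$.
\end{lemma}
\begin{proof}
We may assume $L_2\ge r$. Fix $S$. Only pixels $i=(x,y)$ with $0\le x\le L_1+1$ and $d(y)\le\mu+1$ contribute to $\cN(T_Sz-z)$. Fix such a row $y$, write $d=d(y)$, and let $U_y$ be the set of pixels within a suitable constant distance of $\{1,\dots,L_1\}\times\{y\}$. We claim that this row contributes at most
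\begin{equation}\label{row}
\frac{C\mu}{1+d}\,\cN(z;U_y).
\end{equation}
As $\mu/(1+d)\ge1/3$, it suffices to bound the contribution of the same pixels to $\cN(T_Sz)$.

Put $k(i)=\lfloor x+X(i)\rfloor\in[0,L_1+1]$. By \eqref{mprop} and (P1), the values of $X$ at neighboring pixels differ by at most $C$. Moreover, $x+X(x,y)$ increases by at least $1/2$ when $x$ increases by one. Hence
\begin{equation}\label{two}
\text{for each value of $\xi$, the map $x\mapsto k(x,y)$ is at most two-to-one.}
\end{equation}

\emph{The case $\cN_0$.} Jensen's inequality gives $|T_Sz(i)|^2\le\Ex_\xi[z(k(i),y)^2+z(k(i)+1,y)^2]$. Summing over $x$ and using \eqref{two} proves the claim.

\emph{The case $\cN_1$.} Since $X$ changes by at most $C$ between neighbors,
\begin{equation}\label{grad}
\|D_iT_Sz\|\le C\,\Ex_\xi\max_{|k-k(i)|\le C}\|D_{(k,y)}z\| .
\end{equation}
Let $\mathcal K(i)$ be the set of possible values of $k(i)$. We bound the expectation by a maximum and use \eqref{subadd} to obtain
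\[
\phi(\|D_iT_Sz\|)\le C\sum_{k'\in\mathcal K(i)}\ \sum_{|k-k'|\le C}\phi(\|D_{(k,y)}z\|).
\]
A given $k'$ belongs to $\mathcal K(x,y)$ for at most $C\mu/(1+d)$ values of $x$. For $d\ge1$ this follows from (P3) and \eqref{two}. For $d=0$ it follows from $|k'-x|\le\mu+1$. Summing over $x$ proves the claim.

\emph{The case $\cN_2$.} Let $g(k)=z(k+1,y)-z(k,y)$. For $0\le k\le L_1+1$, let $G(k)$ be the maximum of $\|H_{i'}z\|$ over the pixels $i'$ within a sufficiently large constant distance of $(k,y)$. Let $G(k)=0$ for other $k$.

Differences of neighboring gradients are entries of the Hessian. So, near $(k,y)$, the image $z$ differs by at most $CG(k)$ from an affine function with horizontal slope $g(k)$. The same holds for $\tilde z$, because linear interpolation reproduces affine functions. For each value of $\xi$, we use this with $k=k(i)$ at all points of the stencil of $i$. For $\partial\in\{\partial_{xx},\partial_{xy},\partial_{yy}\}$ we get
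\begin{equation}\label{taylor}
\big|\partial T_Sz(i)-\Ex_\xi[\,g(k(i))\,\partial X(i)\,]\big|\le C\,\Ex_\xi G(k(i)).
\end{equation}
The slope $g$ is not controlled by the Hessian, and we remove it with the martingale property. We show that there are deterministic $j\ge0$ and $\lambda\ge1$, depending on $i$ and $\partial$, such that
\begin{equation}\label{cancel}
\Ex_\xi[\partial X(i)\mid\cF_j]=0,\qquad |X(i)-m(x)\xi_j|\le\lambda,\qquad |\partial X(i)|\le C/\lambda .
\end{equation}

For $\partial_{xx}$ and $\partial_{xy}$, take $j=0$ and $\lambda=1+m(x)\le2\mu$. The first two relations follow from (P1) and (P2). The third follows from \eqref{mprop} for $\partial_{xx}$, and from $|\partial_{xy}X|\le C/\mu$ for $\partial_{xy}$.

For $\partial_{yy}$, take $\lambda=4(d+1)$. Let $j$ be the largest nonnegative integer with $(d+1)/\mu\le2^{-j}$, or $j=0$ if there is none. Then (P2) applies to each of the rows $y-1,y,y+1$, and $\mu2^{1-j}\le\lambda$. This gives the first two relations. By (P1), $|\partial_{yy}X(i)|\le C$ if $d\le1$. If $d\ge2$, then
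\[
|\partial_{yy}X(i)|\le\mu\cdot\mu^{-2}\cdot\frac{C\mu}{d-1}=\frac C{d-1}.
\]
This proves \eqref{cancel}.

The integer $k'=\lfloor x+m(x)\xi_j\rfloor$ lies in $[0,L_1+1]$ and is $\cF_j$-measurable. Thus $\Ex_\xi[g(k')\partial X(i)]=0$. Let $G^*$ be the centered Hardy--Littlewood maximal function of $G$ on $\mathbb Z$. Since $|k(i)-k'|\le\lambda+1$,
\[
|g(k(i))-g(k')|\le\sum_{|k-k(i)|\le\lambda+1}G(k)\le C\lambda\,G^*(k(i)).
\]
Together with \eqref{taylor}, \eqref{cancel} and $G\le G^*$, this yields $\|H_iT_Sz\|\le C\,\Ex_\xi G^*(k(i))$. Jensen's inequality, \eqref{two} and the maximal inequality $\|G^*\|_{\ell^2}\le C\|G\|_{\ell^2}$ \cite{HL} now give
\[
\sum_x\|H_{(x,y)}T_Sz\|^2\le C\sum_kG(k)^2\le C\,\cN_2(z;U_y).
\]

So \eqref{row} holds in all three cases. It remains to average over the cut. For given $y$ and $d$, at most two of the at least $L_2/4$ cuts have $d(y)=d$. Therefore
\[
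\Ex\,\cN(T_Sz-z)\le\frac C{L_2}\sum_{0\le d\le\mu+1}\frac\mu{1+d}\ \sum_{y=1}^{L_2}\cN(z;U_y)\le\frac{C\log L_0}r\,\cN(z;B^+).\qedhere
\]
\end{proof}

\begin{lemma}(Values on the cut)\label{lem:trace}
Let $S$ be a cut of a box with $L_2\le L_0$. If $\|z\|_\infty\le M$, then $(T_Sz)|_S$ is within $h$ of a point of $Z_S$ in the maximum norm.
\end{lemma}
\begin{proof}
We first find a point of $W_S$ within $h/2$. This is trivial if $L_2<r$. Otherwise, let $y$ be a row of $S$, let $x$ lie in a block starting at $x_0$, and put $m_0=m(x_0)$. Since $\tau(0)=\xi$,
\[
T_Sz(x,y)=\frac{c_\kappa}{m(x)}\int_{|s-x|\le m(x)}\Big(1-\frac{(s-x)^2}{m(x)^2}\Big)^\kappa\tilde z(s,y)\,ds .
\]
We have $|x-x_0|\le m_0/20$ and $|m(x)-m_0|\le m_0/400$. So the range of integration lies in the fixed interval $|s-x_0|\le1.1m_0$. On the rest of this interval $1\le|s-x|/m(x)\le1.2$, and the bracket has modulus at most $1/2$. Integrating over the whole interval therefore changes the value by at most $3\kappa2^{-\kappa}M\le h/2$. The new value is
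\[
m(x)^{-2\kappa-1}\,c_\kappa\int_{|s-x_0|\le1.1m_0}\big(m(x)^2-(s-x)^2\big)^\kappa\tilde z(s,y)\,ds ,
\]
and the integral is a polynomial in $x$ of degree at most $4\kappa$. This gives the required point of $W_S$.

As $\dim W_S\le\#S\le L_0^2$, this point has Euclidean norm at most $2L_0M$. Rounding its coordinates toward zero to multiples of $h/(2L_0)$ moves it by at most $h/2$.
\end{proof}

\begin{theorem}(Approximation by moves)\label{thm:approx}
Let $e$ be a pair supported in a tile $B_0$, with $\|e\|_\infty\le M$. Then there is a move $e'$ on $B_0$ such that
\[
E(e'-e)\le\theta E(e)+\eta\,\#B_0/32 .
\]
\end{theorem}
\begin{proof}
Dissect $B_0$ by choosing every cut uniformly at random. For an image $z$, define $z_0=z$ and
\[
z_{j+1}=z_j+\sum_S(T_Sz_j-z_j),\qquad 0\le j<j_0,
\]
where $S$ runs over the cuts of level $j$. The summands are supported in different boxes of that level, and no stencil meets two of these boxes. The boxes are disjoint, so each pixel lies in at most $C$ of their neighborhoods $B^+$. We condition on the earlier levels and apply Lemma \ref{lem:energy}. For each of the three functionals,
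\[
\Ex\,\cN(z_{j+1}-z_j)\le\sigma\,\Ex\,\cN(z_j),\qquad\sigma=Cr^{-1}\log L_0 .
\]
The quantity $(\Ex\,\cN(\cdot))^{1/2}$ is subadditive. Hence the numbers $b_j=(\Ex\,\cN(z_j-z))^{1/2}$ satisfy $b_{j+1}\le b_j+\sqrt\sigma\,(b_j+\cN(z)^{1/2})$. Since $j_0\le C\log L_0$, the choice of $r$ gives, for large $C_0$,
\[
\Ex\,\cN(z_{j_0}-z)\le\big((1+\sqrt\sigma)^{j_0}-1\big)^2\cN(z)\le\tfrac\theta2\,\cN(z).
\]

For a fixed dissection, the map $z\mapsto z_{j_0}$ is linear. Let $\bar e$ be the result of applying it to both components of $e$. We use the last bound for each component and for their sum, and obtain $\Ex\,E(\bar e-e)\le\frac\theta2E(e)$. Fix a dissection with $E(\bar e-e)\le\frac\theta2E(e)$.

No step increases the maximum norm, changes values outside $B_0$, or changes values on a cut of an earlier level. By Lemma \ref{lem:trace}, there is thus a move $e'$ with $\|e'-\bar e\|_\infty\le h$. By \eqref{crude},
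\[
E(e'-e)\le\theta E(e)+C\omega(h)\,\#B_0 ,
\]
and $C\omega(h)\le\eta/32$ for large $C_0$.
\end{proof}

\subsection{Global analysis of DMS-ID}
The next lemma converts bounds on $E$ into bounds on the objective. The fidelity of the minimizer does not appear in the error terms.

\begin{lemma}(Stability of minimizers)\label{lem:stab}
Let $1\le a\le b\le2$, and let $w^*$ minimize $F^b$ on a linear space $\mathcal X$ of pairs. For all $\delta,w\in\mathcal X$,
\begin{align}
F^a(w^*+\delta)&\le F^a(w^*)+4E(\delta),\label{stab1}\\
E(w^*-w)&\le2\big(F(w)-F^b(w^*)\big)+7\big(R(w)+R(w^*)\big).\label{stab2}
\end{align}
\end{lemma}
\begin{proof}
Write $F=Q+R$ and $E=Q_0+R$. Then $Q$ is a quadratic polynomial with leading part $Q_0$, and $R$ is even and subadditive. The inequality $F^b(w^*-\delta)\ge F^b(w^*)$ gives $\langle\nabla Q(w^*),\delta\rangle\le Q_0(\delta)+bR(\delta)$. Hence
\[
F^a(w^*+\delta)\le F^a(w^*)+2Q_0(\delta)+(a+b)R(\delta),
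\]
which proves \eqref{stab1}.

At the midpoint $\bar w=(w+w^*)/2$ we have
\[
Q(\bar w)=\tfrac12Q(w)+\tfrac12Q(w^*)-\tfrac14Q_0(w^*-w),\qquad R(\bar w)\le R(w)+R(w^*).
\]
So $F^b(\bar w)\ge F^b(w^*)$ gives $Q_0(w^*-w)\le2Q(w)-2Q(w^*)+4bR(w)$. Adding $R(w^*-w)\le R(w)+R(w^*)$, we get
\[
E(w^*-w)\le2\big(F(w)-F^b(w^*)\big)+(4b-1)R(w)+(2b+1)R(w^*),
\]
which proves \eqref{stab2}.
\end{proof}

\begin{lemma}(Near-optimality on a tile)\label{lem:tile}
On each tile $B_0$, Step 2 stops after at most $1+36\|f\|_\infty^2/\eta$ rounds. For every pair $w$ supported in $B_0$,
\[
F(\hat w_{B_0})\le F^{1+\varepsilon}(w)+\eta\,\#B_0/2 .
\]
\end{lemma}
\begin{proof}
Put $a=1+\varepsilon/2$, $b=1+\varepsilon$ and $\zeta=\eta\,\#B_0/8$. Let $w^*$ minimize $F^b$ among the pairs supported in $B_0$.

For such pairs, only the terms whose stencil meets $B_0$ can vary. These terms are nonnegative, and at the zero pair their sum is at most $\frac92\|f\|_\infty^2\,\#B_0$. Each accepted move lowers the sum by at least $\zeta$, which bounds the number of rounds. The same bound on the sum holds for all iterates and for $w^*$. So each of these pairs satisfies, on $B_0$,
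\[
|f_i-u_i-v_i|\le3L_0\|f\|_\infty,\qquad|v_i|\le3L_0\|f\|_\infty\gamma^{-1/2},
\]
and has maximum norm at most $M/2$.

Theorem \ref{thm:approx} therefore applies to $e=w^*-\hat w_{B_0}$ and provides a move $e'$. The stopping rule and \eqref{stab1}, with $\delta=e'-e$, give
\[
F^a(\hat w_{B_0})\le F^a(\hat w_{B_0}+e')+\zeta\le F^a(w^*)+4\theta E(e)+2\zeta .
\]
Let $\Delta=F(\hat w_{B_0})-F^b(w^*)$ and $\Sigma=R(\hat w_{B_0})+R(w^*)$. Then $F^a(\hat w_{B_0})-F^a(w^*)=\Delta+\frac\varepsilon2\Sigma$, and \eqref{stab2} yields
\[
\Delta+\tfrac\varepsilon2\Sigma\le8\theta\Delta+28\theta\Sigma+2\zeta .
\]
Since $28\theta=\varepsilon/2$ and $8\theta\le1/7$, we conclude that $\Delta\le\frac73\zeta\le\eta\,\#B_0/2$.
\end{proof}

\begin{theorem}(Global near-optimality)\label{thm:global}
Suppose that Assumption \ref{ass} holds, and let $\varepsilon,\eta\in(0,1]$. For every image $f$ on $\mathbb Z_n^2$, the output $\hat w$ of DMS-ID satisfies
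\[
F(\hat w)\le F(w)+\varepsilon R(w)+\eta N\qquad\text{for all pairs }w .
\]
\end{theorem}
\begin{proof}
If $n\le L_0$, this follows from Lemma \ref{lem:tile}. Otherwise let $b=1+\varepsilon$, and let $w^*$ be a global minimizer of $F^b$. From $F^b(w^*)\le\frac12\|f\|^2$ we get $\|w^*\|^2\le C(1+\gamma^{-1})\|f\|_\infty^2N$.

Let $\delta_s$ equal $-w^*$ on $\Gamma_s$ and zero elsewhere. Each pixel belongs to at most four of the sets $\Gamma_s$. By \eqref{crude} and the choice of $\ell$,
\[
\frac1\ell\sum_{s=0}^{\ell-1}E(\delta_s)\le\frac C\ell\,\omega(1)\big(N+\|w^*\|^2\big)\le\frac{\eta N}8 .
\]
By \eqref{stab1}, there is an $s$ for which $w'=w^*+\delta_s$ satisfies $F^b(w')\le F^b(w^*)+\eta N/2$.

The pair $w'$ is the sum of its restrictions $w'_{B_0}$ to the tiles of the $s$th tiling. No stencil meets two tiles, and $F^b(0)=F(0)$. Lemma \ref{lem:tile} therefore gives
\begin{align*}
F(\hat w)-F(0)&\le\sum_{B_0}\big(F(\hat w_{B_0})-F(0)\big)\\
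&\le\sum_{B_0}\big(F^b(w'_{B_0})-F(0)\big)+\frac{\eta N}2=F^b(w')-F(0)+\frac{\eta N}2 .
\end{align*}
Hence $F(\hat w)\le\min F^b+\eta N$.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item The relative error multiplies only $R$. This matters for noisy images, where the fidelity is of order $N$ and can be much larger than the cost of the edges.
\item The sufficient decrease lemma of \cite{GXW} does not depend on the initial point. For their potentials, ISSAPL-ID can thus be started from $\hat w$, and all its iterates keep the guarantee.
\end{enumerate}
\end{remark}

\section{Algorithm implementation}\label{sec:impl}
It remains to solve Step 2(a). We use the following recursion, started at $B=B_0$ with $e=0$ outside $B_0$.

\begin{mdframed}
\textbf{SEARCH$(B)$:} the best move on $B$, given the values of $e$ on the cuts of its ancestors.
\begin{enumerate}
\item For every cut $S$ of $B$ and every choice of $e|_S\in Z_S\times Z_S$, complete $e$ on $B$ by calling SEARCH on each child.
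\item Return the completion with the least sum of those terms of $F^{1+\varepsilon/2}(w+e)$ whose stencil meets $B$.
\end{enumerate}
\end{mdframed}

\begin{theorem}(Running time)\label{thm:time}
Under Assumption \ref{ass}, SEARCH solves Step 2(a) exactly, and DMS-ID uses at most $N\exp(C\Lambda^7/\varepsilon)$ operations.
\end{theorem}
\begin{proof}
No stencil meets two children of a box. By induction from the root, a stencil that meets $B$ is contained in the union of $B$, the cuts of its ancestors and $J\setminus B_0$. So the sum in SEARCH$(B)$ is well defined, and the problems on the two children are independent once $e|_S$ is fixed. Exactness follows by induction from the leaves.

By \eqref{netsize}, one call makes at most $2L_0\max_S(\#Z_S)^2\le\exp(C\Lambda^6/\varepsilon)$ further calls. The remaining work per candidate, including the construction of an orthonormal basis of $W_S$, is polynomial in $L_0$ and $\kappa$. The recursion has depth at most $C\Lambda$. Hence one search costs at most $\exp(C\Lambda^7/\varepsilon)$ operations.

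There are at most $e^{C\Lambda}$ tilings and at most $N$ tiles in each. By Lemma \ref{lem:tile}, each tile needs at most $e^{C\Lambda}$ searches. Step 3 costs $CN$ operations per tiling.
\end{proof}

The cost is quasi-polynomial in $1/\eta$. This allows us to remove the additive error.

\begin{corollary}(Approximation scheme)\label{cor:qptas}
Fix $p\in(0,1]$ and $k>0$, and let $\phi(t)=t^p$. Suppose that $f$ is integer-valued and that $\alpha,\alpha^{-1},\beta,\gamma,\gamma^{-1}$ and $\|f\|_\infty$ are at most $N^k$. For $\varepsilon\in(0,1]$, a pair with $F(\hat w)\le(1+\varepsilon)\min F$ can be computed in $\exp\big(O_{p,k}(\varepsilon^{-1}\log^7(N/\varepsilon))\big)$ operations.
\end{corollary}
\begin{proof}
If $f$ is constant, then $(f,0)$ is optimal. Otherwise $\|D_if\|\ge1$ for some $i$. For any $u$, either $\|D_iu\|\ge1/2$, or $\|D_i(f-u)\|\ge1/2$ and hence $\|f-u\|^2\ge1/12$. Also
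\[
\|f-u-v\|^2+\gamma\|v\|^2\ge\frac\gamma{1+\gamma}\|f-u\|^2 .
\]
Thus $\min F\ge F_-:=\min\{\alpha2^{-p},\gamma/(24(1+\gamma))\}$. Apply Theorems \ref{thm:global} and \ref{thm:time} with $\varepsilon/2$ and $\eta=\varepsilon F_-/(2N)$, and use $R\le F$.
\end{proof}

The discontinuous $L_0$ penalty is not covered by Assumption \ref{ass}, but a rounding step handles it.

\begin{corollary}($L_0$ decomposition)\label{cor:l0}
Let $F_{L_0}$ be the objective \eqref{model} with the gradient penalty replaced by $R_{L_0}(w)=\alpha\,\#\{i:D_iu\ne0\}$. For $\varepsilon,\eta\in(0,1]$, a pair with
\[
F_{L_0}(\hat w)\le F_{L_0}(w)+\varepsilon R_{L_0}(w)+2\eta N\qquad\text{for all }w
\]
can be computed in $N\exp(C\Lambda_0^7/\varepsilon)+CN\log N$ operations.
\end{corollary}
\begin{proof}
Put $q=\sqrt\eta$ and run DMS-ID with $\phi(t)=\min\{1,2t/q\}$. Then $R\le R_{L_0}$, and we can take $\Lambda\le C\Lambda_0$. Let $(u,v)$ be the output. For $s$ uniform in $[0,1)$, put $u^s=q\lfloor u/q+s\rfloor$. Then $\Ex\,u^s=u$ and $\|u^s-u\|_\infty\le q$, and the probability that $D_iu^s\ne0$ is at most $\phi(\|D_iu\|)$. Therefore
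\[
\Ex\,F_{L_0}(u^s,v)\le F(u,v)+\eta N/2 .
\]
Each pixel of $u^s$ changes at most once as $s$ runs through $[0,1)$. We sort these breakpoints and update the energy locally to find the best $s$. Theorem \ref{thm:global} then gives the bound.
\end{proof}

\section{Comparisons with local and exact minimization}\label{sec:comp}
In this section $\phi(t)=t^p$ with $0<p<1$, and constants may depend on the quantities that are fixed in each statement. Minimizing over $v$ gives
\begin{equation}\label{reduced}
\min_vF(u,v)=\frac12\langle u-f,A(u-f)\rangle+\alpha\sum_i\|D_iu\|^p,\qquad A=I-\big((1+\gamma)I+\beta H^TH\big)^{-1}.
\end{equation}
The operator $A$ commutes with translations, and $\frac\gamma{1+\gamma}I\preceq A\preceq I$.

\subsection{Comparison with support shrinking}
ISSAPL-ID \cite{GXW} starts from $u^0=f$. Given $u^k$, it imposes $D_iu=0$ wherever $D_iu^k=0$, and replaces the other penalty terms by $\alpha\phi'(\|D_iu^k\|)\|D_iu\|$. It adds the proximal term $\frac\rho2\|u-u^k\|^2$ and solves the resulting convex problem. Two blurred edges are enough to trap it.

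\begin{proposition}\label{prop:trap}
Fix $p\in(0,1)$, $\beta\ge0$ and $\gamma,\rho>0$. There is $c>0$ such that, for all large even $n$, some image $f$ with values in $[0,1]$ and some $\alpha>0$ have the following property. For every $k\ge1$, the ISSAPL-ID iterate $u^k$ is constant, and
\[
F(u^k,v^k)\ge c\,n^{(1-p)/(2-p)}\min F .
\]
\end{proposition}
\begin{proof}
Let $q=\lceil n^{1/(2-p)}\rceil$, so that $q\le n/4$ for large $n$. Let $f$ depend only on $x$. It rises linearly from $0$ to $1$ in $q$ steps, stays at $1$ for $n/2-q$ steps, falls linearly in $q$ steps, and then stays at $0$. Put $\alpha=(1+\rho)nq^{p-1}/p$. After $v$ is eliminated, the first subproblem minimizes
\[
\frac12\langle u-f,(A+\rho I)(u-f)\rangle+(1+\rho)n\sum_i\|D_iu\|
\]
over a linear space that contains the constants.

Let $\bar f$ be the mean of $f$, and let $g=(A+\rho I)(f-\bar f)$. All rows of $g$ are equal and have mean zero. Since $\|g\|\le(1+\rho)n$, each row has $\ell^1$ norm at most $(1+\rho)n$. Hence $\langle g,u-\bar f\rangle\le(1+\rho)n\sum_i\|D_iu\|$ for all $u$. By strict convexity, $u^1=\bar f$, and the constraints keep all later iterates constant.

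For constant $u$ we have $\|f-u\|^2\ge N/8$, so $F(u,v)\ge cn^2$. On the other hand, $u=\mathbf 1_{\{f\ge1/2\}}$ and $v=0$ give $\min F\le qn+2\alpha n\le Cn^{1+1/(2-p)}$.
\end{proof}

\subsection{Hardness of high accuracy}
We now show that, unless $\mathrm P=\mathrm{NP}$, no Turing algorithm achieves the guarantee of Corollary \ref{cor:qptas} in time polynomial in both $N$ and $1/\varepsilon$. As in Barahona's work on spin glasses \cite{Barahona}, the reduction passes through a planar binary energy with linear terms. We use two known facts. Computing the independence number of a planar graph of maximum degree three is NP-hard \cite{GJ}. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges drawn as internally disjoint paths along grid lines \cite{Valiant,TT}.

\begin{theorem}(Hardness)\label{thm:hard}
Fix a rational $p\in(0,1)$. There is $k=k(p)$ such that approximating $\min F$ within a factor $1+N^{-k}$ is NP-hard. This holds even for $\gamma=1$, rational $\alpha,\beta\in[N^{-k},N^k]$ and integer-valued $f$ with $\|f\|_\infty\le N^k$.
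\end{theorem}
\begin{proof}
Take $\gamma=1$ and $\beta=N^{-2}$. Then $A=\frac12I+\frac\beta4K+O(\beta^2)$ in operator norm, where $K=H^TH$ is the discrete bilaplacian. Its kernel equals $20$ at the origin, $-8$ at $(\pm1,0)$ and $(0,\pm1)$, $2$ at $(\pm1,\pm1)$, and $1$ at $(\pm2,0)$ and $(0,\pm2)$.

\emph{Switches.} A switch at the pixel $a$ consists of the three pixels $a$, $a+(1,0)$ and $a+(0,1)$. Let $\nu_a$ take the values $-2,1,1$ on them and vanish elsewhere. From the kernel,
\[
\langle\nu_a,K\nu_{a'}\rangle=
\begin{cases}
-2,&a'-a\in\{(\pm3,0),(0,\pm3)\},\\
24,&a'-a\in\{(\pm2,0),(0,\pm2)\},\\
0,&a'-a=(\pm3,\pm3)\ \text{ or }\ \|a'-a\|_\infty\ge4 .
\end{cases}
\]
Let $\mathcal G$ be a planar graph of maximum degree three, with independence number $\iota$. Enlarge its grid drawing by the factor $18$ and place it in $J$ with a margin of ten pixels. Here $n$ is large and polynomial in the size of $\mathcal G$.

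Put switches at the vertices and at spacing $3$ along all paths. On each path, choose one enlarged grid segment and number its points $0,\dots,18$. Replace the switch at position $9$ by switches at positions $8$ and $10$. The switches are disjoint, and only consecutive ones interact.

\emph{A binary energy.} Assign $x_a\in\{0,1\}$ to each switch and put $s(x)=\sum_ax_a\nu_a$. Define
\[
P(x)=\sum(x_a-x_{a'})^2+\sum\big[12(x_6+x_8-1)^2+12(x_8+x_{10}-1)^2+24x_{10}x_{12}\big]-\frac12\sum x_a .
\]
The first sum runs over consecutive switches at distance $3$, the second over the chosen segments, and the third over the vertices of $\mathcal G$. A path whose two endpoints have value $1$ contributes at least $1$ to the first two sums. Any other path can be made to contribute $0$. Every vertex set $U$ spans at least $\#U-\iota$ edges, and so $\min P=-\iota/2$.

The mixed terms of $P(x)$ agree with those of $\frac12\langle s(x),Ks(x)\rangle$. Hence there are explicit bounded numbers $\lambda_a$ and an explicit $P_0$ such that, for binary $x$,
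\[
P(x)=P_0+\tfrac12\langle s(x),Ks(x)\rangle+\sum_a\lambda_ax_a .
\]

\emph{The image.} Choose a polynomially bounded integer $T$ with $T^{p-1}\le\beta^2$. Let the image $b$ be constant on each switch. Let it take distinct values from $\{T,2T,\dots,NT\}$ on the different switches and the remaining pixels. Then $D_ab=0$ at each switch position $a$, and $\|D_ib\|\ge T$ at all other pixels. Put
\[
f=b+g,\qquad Ag=\sum_a\Big(\frac{2-p}{4(1-p)}-\frac{\beta\lambda_a}{24}\Big)\nu_a,\qquad\alpha=\frac{3\cdot18^{-p/2}}{2(1-p)} .
\]
Write $u=b+s$ and $s=\sum_at_a\nu_a+s^\perp$, with $s^\perp$ orthogonal to every $\nu_a$. If $i$ is not a switch position, the inequality $|t^p-1|\le|t-1|$ for $t\ge0$ gives
\[
\big|\,\|D_i(b+s)\|^p-\|D_ib\|^p\big|\le T^{p-1}\|D_is\| .
\]
Since $\|\nu_a\|^2=6$, formula \eqref{reduced} becomes
\begin{equation}\label{expand}
\min_vF(b+s,v)=C_*+E_0(s)+\tfrac\beta4E_1(s)+O\big(\beta^2(N+\|s\|^2)\big),
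\end{equation}
where $C_*=\frac12\langle g,Ag\rangle+\alpha\sum_i\|D_ib\|^p$ and
\[
E_0(s)=\frac14\|s\|^2-\frac{3(2-p)}{2(1-p)}\sum_at_a+\alpha\sum_a\|D_as\|^p,\qquad E_1(s)=\frac12\langle s,Ks\rangle+\sum_a\lambda_at_a .
\]

The two entries of $D_as$ add up to $6t_a$, so $\|D_as\|\ge\sqrt{18}\,|t_a|$. Therefore
\[
E_0(s)\ge\frac14\|s^\perp\|^2+\frac32\sum_a\psi(t_a),\qquad\psi(t)=t^2-\frac{2-p}{1-p}\,t+\frac{|t|^p}{1-p},
\]
and $E_0(s(x))=0$ for binary $x$. By the weighted arithmetic-geometric mean inequality, $\psi\ge0$, with zeros only at $0$ and $1$. We have $\psi''(1)=2-p>0$, the term $|t|^p$ dominates near $0$, and $t^2$ dominates at infinity. Thus $\psi(t)\ge c\,\mathrm{dist}(t,\{0,1\})^2$.

Given $s$, let $x$ be a binary vector nearest to $(t_a)$, and put $d=\|s-s(x)\|$. Then
\[
E_0(s)\ge cd^2,\qquad|E_1(s)-E_1(s(x))|\le C(d^2+\sqrt N\,d),\qquad\|s\|^2\le C(N+d^2).
\]
We insert these bounds in \eqref{expand} and minimize over $d$ to get a lower bound. We test with $s=s(x)$ to get an upper bound. For large $N$, the result is
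\[
\min F=C_*-\frac\beta4P_0-\frac\beta8\,\iota+O(\beta^2N).
\]
The error is $O(\beta/N)$, and $C_*$ can be computed to this accuracy in polynomial time. So an estimate of $\min F$ within $\beta/32$ determines $\iota$. As $\min F\le\frac12\|f\|^2\le N^C$, an inverse polynomial relative error suffices.

\emph{Rounding.} Replacing $(f,\alpha)$ by $(\lambda f,\lambda^{2-p}\alpha)$ multiplies $\min F$ by $\lambda^2$. The quantity $\sqrt{\min F}$ is $1$-Lipschitz in $f$, and a relative change in $\alpha$ causes at most the same relative change in $\min F$. Take $\lambda$ to be a large fixed power of $N$, and round $\lambda f$ and $\lambda^{2-p}\alpha$ to integers. This changes the rescaled minimum by $o(\lambda^2\beta)$, which completes the reduction.
\end{proof}

\section{Conclusion}\label{sec:concl}
The non-Lipschitz decomposition model can be solved to near-global optimality on every two-dimensional image. For $\phi(t)=t^p$ and fixed $\varepsilon$, the cost is linear in the number of pixels and quasi-polynomial in the parameters, the intensity range and the inverse additive tolerance. The reason is that one linear operator simplifies an image along a random cut while keeping the three kinds of energy under control. Inverse polynomial relative accuracy, in contrast, is NP-hard for rational $p$.

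The results have clear limits. The exponent in the running time is far too large for computation. The guarantee concerns the energy of the first stage, and we make no claim about the distance to a ground truth segmentation. We do not know whether Corollary \ref{cor:qptas} holds with polynomial running time for fixed $\varepsilon$, or whether it extends to three-dimensional images.

\end{document}
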